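# A Short Stability Proof for Distributed Frequency Control with Transient Frequency Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo and Liu proposed a frequency controller for multi-area power systems in which a safety corrector modifies the output of a feedback optimization layer. This paper gives a short proof of their stability theorem in their setting: linearized swing dynamics and constant net loads within the generation limits. Every solution along which the corrector remains feasible is shown to converge to an optimal equilibrium. This equilibrium is unique and asymptotically stable exactly when the net loads lie strictly inside the limits. The proof applies one energy inequality twice, comparing a solution first with its own time shift and then with an equilibrium. It needs neither a separate analysis of equilibria nor an invariance principle for discontinuous systems. It also avoids a sign condition used in the original proof, which is shown by an example to fail.

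*Key words:* Frequency regulation, control barrier functions, incremental passivity, asymptotic stability.

## 1 Introduction

A multi-area power system must return its frequency and net tie-line powers to their scheduled values after a load change. Feedback optimization (FO)-based controllers do so by running an optimization algorithm in closed loop with the grid. Their stability is usually proved with an energy function and an invariance principle (e.g., [2–4]). Mo and Liu [1] added a safety corrector based on control barrier functions (CBFs) [5], which keeps frequency and generation within their limits during transients. Their main result [1, Theorem 2] states that the closed-loop equilibrium is asymptotically stable if the corrector remains feasible. Their proof further asserts convergence of every solution along which it remains feasible, and their safety theorem relies on this assertion.

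A corrector that is inactive near an equilibrium cannot affect local stability. Farther away, CBF filters can create equilibria, limit cycles and unbounded trajectories [6]. Existing ways to exclude such behavior fall roughly into two groups. The first requires the correction to respect an energy inequality at every instant (e.g., [7, 8]). The second searches for a quadratic Lyapunov function through matrix inequalities or frequency-domain tests, for linear nominal loops (e.g., [9, 10]). Related frequency filters for inverters are studied in [11], with a focus on invariance and tracking bounds.

The proof in [1], which is the only one known to us for this controller, follows the first approach. It locates the equilibria by a case analysis, argues that the corrector never supplies energy, and applies an invariance principle for projected systems. The corrector can in fact supply energy (see Section 5). This paper shows that the total amount it supplies is bounded, and derives the results from that bound. The contributions are as follows.

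(1) For constant net loads within the generation limits, every solution along which the corrector is feasible is proved to converge. The gains, the connected network and the initial frequencies are arbitrary. For loads strictly inside the limits, this gives [1, Theorem 2] together with the nonlocal assertion in its proof.

(2) Optimality and uniqueness of the equilibrium become consequences of convergence, so the case analysis of [1, Lemma 7] is not needed. Beyond calculus, only the existence theorem for projected systems and Barbalat's lemma are used.

(3) Loads lying exactly on a generation limit are covered by the same proof. The equilibria then form a continuum, and each is stable but not asymptotically stable.

Section 2 states the problem and Section 3 recalls the two tools. Section 4 contains the proofs, Section 5 gives the example, and Section 6 concludes.

*Notations:* For $x$ in an interval $[\underline x,\overline x]$ and $f\in\mathbb R$, put $[f]_x=0$ if $x=\underline x$ and $f<0$, or if $x=\overline x$ and $f>0$. Otherwise put $[f]_x=f$. On a box, this projection acts componentwise. Relations involving time derivatives hold almost everywhere. The letter $C$ denotes constants that may depend on the solution, but not on the time horizon $\tau$ or the time shift $h$.

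## 2 Problem Formulation

This section recalls the system of [1]. Here $w$, $p$ and $P$ stand for the vectors $w_g$, $P_g^r$ and $P_g$ of that paper.

### 2.1 Power Network Model

Consider $N$ areas joined by a connected network. The reduced angles $\alpha\in\mathbb R^{N-1}$ and the frequency deviations $w\in\mathbb R^N$ obey

$$\dot\alpha=Tw,\qquad M\dot w=-Dw+P-d-\varphi,\qquad \varphi=T^\top L\alpha. \tag{1}$$

Here $P$ is the generation, $d$ is the constant net load, and $\varphi$ is the net tie-line power. The matrices $M$ and $D$ are diagonal with positive entries $M_i$ and $D_i$, and $T=[I_{N-1},-\mathbf 1_{N-1}]$. The reduced Laplacian $L$ is symmetric positive definite. In the notation of [1], $L=\tilde FB_l\tilde F^\top$ and $F=T^\top\tilde F$.

### 2.2 Closed-Loop System

Let $\mathcal P_i=[\underline P_i,\overline P_i]$ be the bounded capacity interval of area $i$, and let $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_N$. With $A=\operatorname{diag}\{a_1,\dots,a_N\}$, $a_i>0$, and $b\in\mathbb R^N$, the steady-state problem is

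$$\min_{P\in\mathcal P}\ \tfrac12P^\top AP+b^\top P\quad\text{s.t.}\quad P=d. \tag{2}$$

The FO layer updates a reference $p\in\mathcal P$ and a multiplier $\xi\in\mathbb R^N$ by

$$\dot p=[-Ap-b-\xi-w]_p,\qquad \dot\xi=p-d. \tag{3}$$

The safe frequency interval is $\mathcal W_i=[\underline w_i,\overline w_i]$, where $\underline w_i<0<\overline w_i$. For gains $\beta_i>0$, the CBF conditions are

$$\beta_i(\underline w_i-w_i)\le\dot w_i\le\beta_i(\overline w_i-w_i). \tag{4}$$

By (1), they are equivalent to $\tilde l_i\le P_i\le\tilde r_i$, where

$$\begin{aligned}\tilde l_i&=D_iw_i+d_i+\varphi_i+\beta_iM_i(\underline w_i-w_i),\\ \tilde r_i&=D_iw_i+d_i+\varphi_i+\beta_iM_i(\overline w_i-w_i).\end{aligned}$$

With $l_i=\max\{\underline P_i,\tilde l_i\}$ and $r_i=\min\{\overline P_i,\tilde r_i\}$, the corrector applies

$$P_i=\min\{\max\{p_i,l_i\},r_i\}. \tag{5}$$

The closed-loop system consists of (1), (3) and (5). Its state is $z=(\alpha,w,p,\xi)$, which lies in $\mathcal Z=\mathbb R^{N-1}\times\mathbb R^N\times\mathcal P\times\mathbb R^N$. We call $u=P-p$ the *correction*. The feasibility assumption of [1] is the following property of a solution.

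**Assumption 1.** *For every area $i$, $l_i\le r_i$ at all times $t\ge0$.*

### 2.3 Control Targets

Throughout, $d\in\mathcal P$. Otherwise (2) is infeasible and (3) has no equilibrium. The target set is

$$\mathcal E=\{(0,0,d,\xi)\mid[-Ad-b-\xi]_d=0\}. \tag{6}$$

At its points the frequency deviations and net tie-line powers vanish, and $(p,\xi)$ satisfies the Karush–Kuhn–Tucker conditions of (2). It always contains

$$z^*=(0,0,d,-Ad-b).$$

If $\underline P_i<d_i<\overline P_i$ for all $i$, then $\mathcal E=\{z^*\}$. If some $d_i$ is an endpoint of $\mathcal P_i$, then $\xi_i$ ranges over at least a half-line in (6), and $\mathcal E$ has no isolated point.

## 3 Preliminaries

### 3.1 Projected Dynamical System

**Lemma 1 (Existence and Uniqueness [12, 13]).** *Let $\mathcal X\subseteq\mathbb R^n$ be a closed, possibly unbounded box, and let $G:\mathcal X\to\mathbb R^n$ be globally Lipschitz. For each initial point in $\mathcal X$, the system $\dot x=[G(x)]_x$ has a unique locally absolutely continuous solution $x:[0,\infty)\to\mathcal X$.*

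The projection only deletes components that point out of the box. Hence

$$(x-x')^\top[f]_x\le(x-x')^\top f\qquad\text{for all }x,x'\in\mathcal X,\ f\in\mathbb R^n. \tag{7}$$

### 3.2 Convergence Criterion

**Lemma 2 (Barbalat [14, Lemma 8.2]).** *If $\phi:[0,\infty)\to\mathbb R$ is uniformly continuous and $\int_0^\tau\phi\,dt$ has a finite limit as $\tau\to\infty$, then $\phi(t)\to0$.*

## 4 Closed-Loop Performance Analysis

We first record the regularity of solutions and the behavior of the corrector. Two energy estimates then give stability, optimality and safety.

### 4.1 Existence and Basic Properties

Before projection, the closed-loop vector field is built from affine maps by sums, minima and maxima, so it is globally Lipschitz. By Lemma 1, each initial state in $\mathcal Z$ gives a unique solution on $[0,\infty)$. Projection does not increase norms, so $z$ is Lipschitz on every time interval on which it is bounded. The same holds for $u$ and $\dot w$, which are Lipschitz functions of $z$.

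**Lemma 3.** *Along a solution satisfying Assumption 1, (4) holds, and $u$ and $\dot w$ are bounded. The distance $\rho_i=\operatorname{dist}(w_i,\mathcal W_i)$ satisfies $\rho_i(t)\le\rho_i(0)e^{-\beta_it}$. Whenever $u_i\ne0$,*

$$\dot w_i=\beta_i(c_i-w_i),\qquad c_i=\begin{cases}\underline w_i&\text{if }u_i>0,\\ \overline w_i&\text{if }u_i<0.\end{cases} \tag{8}$$

*Proof:* Assumption 1 gives $P_i\in[l_i,r_i]$, so (4) holds and $|u_i|\le\overline P_i-\underline P_i$. By (4), the functions $e^{\beta_it}(w_i-\overline w_i)$ and $e^{\beta_it}(\underline w_i-w_i)$ are nonincreasing. This gives the bound on $\rho_i$. Thus $w$ is bounded, and so is $\dot w$ by (4).

If $u_i>0$, then $P_i=l_i>p_i\ge\underline P_i$. Hence $P_i=\tilde l_i$, which is (8). The case $u_i<0$ is symmetric. ∎

### 4.2 Energy Estimates

We use the positive definite energy function of [1],

$$V(z)=\tfrac12\left(\alpha^\top L\alpha+w^\top Mw+\|p\|^2+\|\xi\|^2\right),$$

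but evaluate it on the difference of two arbitrary solutions.

**Lemma 4 (Energy Inequality).** *Let $\Delta$ denote the difference of a quantity between two solutions. Then*

$$\frac{d}{dt}V(\Delta z)\le-\Delta w^\top D\Delta w-\Delta p^\top A\Delta p+\Delta w^\top\Delta u. \tag{9}$$

*Proof:* Differentiating, and applying (7) to each solution, gives

$$\begin{aligned}\frac{d}{dt}V(\Delta z)\le{}&\Delta\alpha^\top LT\Delta w+\Delta w^\top(-D\Delta w+\Delta p+\Delta u-T^\top L\Delta\alpha)\\&+\Delta p^\top(-A\Delta p-\Delta\xi-\Delta w)+\Delta\xi^\top\Delta p.\end{aligned}$$

The terms not appearing in (9) cancel in pairs. ∎

**Lemma 5 (Bounded Energy Supply).** *Along a solution satisfying Assumption 1, $\int_0^\tau w^\top u\,dt\le C$ for all $\tau\ge0$.*

*Proof:* Apply (9) to $z(\cdot+h)$ and $z(\cdot)$, where $0<h\le1$. Since $V\ge0$ and $z$ is Lipschitz on $[0,1]$, integration gives

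$$\int_0^\tau\Delta w^\top\Delta u\,dt\ge-V(z(h)-z(0))\ge-Ch^2.$$

Divide by $h^2$ and let $h\to0$. As $w$ and $u$ are Lipschitz on $[0,\tau+1]$, dominated convergence yields $\int_0^\tau\dot w^\top\dot u\,dt\ge-C$.

Put $J_i(\tau)=\int_0^\tau\ddot w_iu_i\,dt$. Since $\dot w$ and $u$ are bounded, integration by parts gives

$$\sum_iJ_i(\tau)=\Big[\dot w^\top u\Big]_0^\tau-\int_0^\tau\dot w^\top\dot u\,dt\le C. \tag{10}$$

On the open set of times where $u_i\ne0$, the value $c_i$ is locally constant, so (8) gives $\ddot w_i=\beta_i^2(w_i-c_i)$. The definition of $c_i$ also gives $(y-c_i)u_i\ge0$ for every $y\in\mathcal W_i$. Therefore

$$\ddot w_iu_i\ge\beta_i^2(w_i-y)u_i\qquad\text{for all }y\in\mathcal W_i, \tag{11}$$

and this holds trivially where $u_i=0$.

First take $y$ to be the point of $\mathcal W_i$ nearest to $w_i(t)$. By Lemma 3,

$$J_i(\tau)\ge-\beta_i^2\int_0^\infty\rho_i|u_i|\,dt\ge-C.$$

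Together with (10), this shows that each $J_i$ is bounded above. Now take $y=0$ to obtain $\int_0^\tau w_iu_i\,dt\le J_i(\tau)/\beta_i^2\le C$, and sum over $i$. ∎

**Remark 1.** Lemma 4 is the usual passivity calculation for such networks (cf. [1–3]). Comparing a solution with its time shift is a classical device for monotone evolution equations [15]. The resulting inequality between $\dot w$ and $\dot u$ is a form of Krasovskii passivity [16]. The boundary term in (10) was suggested by Fukushima's regularized gap function [17]. The step specific to the corrector is (11), which converts a bound on derivatives into a bound on $\int w^\top u\,dt$.

### 4.3 Stability and Optimality

**Theorem 1.** *Consider the system (1), (3), (5) with $d\in\mathcal P$.*

*(a) Every point of $\mathcal E$ is a Lyapunov stable equilibrium, and all solutions starting sufficiently near it satisfy Assumption 1.*

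*(b) Every solution satisfying Assumption 1 converges to a point of $\mathcal E$, and its correction $u$ vanishes after a finite time.*

*(c) The equilibria satisfying Assumption 1 are exactly the points of $\mathcal E$. If $\underline P_i<d_i<\overline P_i$ for all $i$, then $z^*$ is the only one. In that case it is asymptotically stable and attracts every solution satisfying Assumption 1.*

*Proof:* (a) At $z_e\in\mathcal E$,

$$\tilde l_i=d_i+\beta_iM_i\underline w_i<p_i<d_i+\beta_iM_i\overline w_i=\tilde r_i.$$

For small $\varepsilon>0$, the inequalities $\tilde l_i<p_i<\tilde r_i$ persist on $\Omega=\{z\in\mathcal Z\mid V(z-z_e)<\varepsilon\}$. Thus $l_i\le p_i\le r_i$ and $u=0$ on $\Omega$. In particular, $z_e$ is an equilibrium. By (9), $V(z-z_e)$ does not increase while $z\in\Omega$. Hence $\Omega$ is forward invariant and $z_e$ is stable.

(b) Apply (9) to $z$ and the constant solution $z^*$. By Lemma 5,

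$$V(z(\tau)-z^*)+\int_0^\tau\left(w^\top Dw+(p-d)^\top A(p-d)\right)dt\le C.$$

Thus $z$ is bounded, so $z$ and $\dot w$ are Lipschitz on $[0,\infty)$. Lemma 2, applied to the integrand, gives $w\to0$ and $p\to d$. Applied to $\dot w_i$, it then gives $\dot w\to0$.

Since $\underline w_i$ and $\overline w_i$ are nonzero, (8) cannot hold for large $t$. Hence $u=0$ for large $t$. Now (1) gives $T^\top L\alpha\to0$, and so $\alpha\to0$ because $T^\top L$ is injective.

It remains to show that $f_i=-a_ip_i-b_i-\xi_i-w_i$ has a limit $f_i^\infty$ with $[f_i^\infty]_{d_i}=0$.

- If $d_i$ is interior to $\mathcal P_i$, then $\dot p_i=f_i$ for large $t$. Since $p_i$ converges, Lemma 2 gives $f_i\to0$.
- If $d_i$ is an endpoint, then $\dot\xi_i=p_i-d_i$ never changes sign. The bounded function $\xi_i$ therefore converges, and so does $f_i$. If $[f_i^\infty]_{d_i}\ne0$, the projection is inactive for large $t$. Then $\dot p_i\to f_i^\infty\ne0$, which is impossible because $p_i$ is bounded.

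(c) An equilibrium satisfying Assumption 1 equals its own limit, so it lies in $\mathcal E$ by (b). The remaining claims follow from (a), (b) and the fact that $\mathcal E=\{z^*\}$ for interior loads. ∎

**Remark 2.** Part (c) is [1, Theorem 2] together with [1, Lemma 7]. The strict inequalities are not written in [1], but both results require them. If some $d_i$ equals a capacity limit, no point of $\mathcal E$ is isolated, so the equilibrium is neither unique nor asymptotically stable. Parts (a) and (b) still apply in that case.

**Remark 3.** Asymptotic stability in the usual local sense needs even less. On $\Omega$ one has $u\equiv0$, so Lemmas 3 and 5 can be skipped. Only Lemma 4 and Barbalat's lemma remain. Lemmas 3 and 5 are needed for convergence from distant initial states.

### 4.4 Transient Frequency Safety

The safety result [1, Theorem 3] now follows directly.

**Theorem 2.** *Let $d\in\mathcal P$, and consider a solution satisfying Assumption 1. If $w_i(0)\in\mathcal W_i$, then $w_i$ stays in $\mathcal W_i$. Otherwise $w_i$ moves monotonically toward $\mathcal W_i$, enters it in finite time, and stays there.*

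*Proof:* The bound on $\rho_i$ in Lemma 3, applied from any starting time, shows that $w_i$ cannot leave $\mathcal W_i$. By (4), $\dot w_i<0$ above this interval and $\dot w_i>0$ below it. By Theorem 1(b), $w_i$ tends to the interior point $0$ of $\mathcal W_i$, so it enters in finite time. ∎

## 5 Case Study

The proof of [1, Theorem 2] uses the pointwise inequality $w_iu_i\le0$ to conclude that $V(z-z^*)$ never increases. For $w_i\le0$, it infers $P_i=p_i$ from $p_i>l_i$, which omits the possibility $p_i>r_i$. The following example shows that both the inequality and the monotonicity can fail, even under Assumption 1 and with safe initial frequencies.

Take two identical areas joined by one line, with

$$M_i=D_i=\beta_i=b_i=1,\quad a_i=\tfrac1{20},\quad d_i=0,\quad\mathcal W_i=[-1,1],\quad\mathcal P_i=[-5,5].$$

Start from $\alpha=0$, with $w_i=-\tfrac12$, $p_i=3$ and $\xi_i=-1$ in both areas. By symmetry and uniqueness, $\alpha\equiv0$. Hence $[l_i,r_i]=[-1,1]$ at all times, and Assumption 1 holds.

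At $t=0$ we have $P_i=1$ and $u_i=-2$, so $w_iu_i=1>0$. Moreover, $\dot w_i=\tfrac32$ and $\dot p_i=\tfrac7{20}$, so

$$\frac{d}{dt}V(z-z^*)\Big|_{t=0}=2\left(-\tfrac12\cdot\tfrac32+3\cdot\tfrac7{20}\right)=\tfrac35>0.$$

The energy initially rises. The solution nevertheless converges to $z^*$ by Theorem 1.

## 6 Conclusion

This paper has derived the stability, optimality and safety results for the controller of Mo and Liu from one incremental energy inequality. Applied to a time shift, the inequality bounds the energy supplied by a corrector that remains feasible. Applied to an equilibrium, it then gives convergence for all constant net loads within the generation limits, and asymptotic stability for loads strictly inside them. As in [1], feasibility of the corrector far from the equilibrium remains an assumption.
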